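# A Square-Root Law for the Active Set in Network Utility Maximization (NUM) with Perturbed Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract—** Near a solution of NUM, the semismooth Newton equation reduces to a linear system indexed by the saturated links. In the worst case every link is saturated. We show that independent noise in the capacities prevents this in every network with sufficiently long routes. The routing matrix and the source weights are arbitrary. We assume that the capacities have bounded densities and that the utilities have relative risk aversion bounded away from zero. Consider $N$ sources and $L$ links with capacities in a common range. If all routes have at least $h$ links, the expected fraction of saturated links is $O(\sqrt{\log(NL)/h})$. If instead each capacity varies within a factor of two of an arbitrary nominal value, traffic that travels $\bar h$ hops on average meets $O(\sqrt{\bar h\log(NL)})$ saturated links on average. A family of networks with logarithmic utilities matches both bounds up to a constant factor, including the logarithm. For linear utilities the bounds fail.

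## I. Introduction

In Network Utility Maximization (NUM), sources with fixed routes share the capacities of a set of links, and rates are chosen to maximize total utility [1], [2]. Bai and Raghunathan [3] write the dual as a complementarity system and solve it by a semismooth Newton method. At a solution, the only nontrivial diagonal block of their Newton matrix belongs to the saturated links, which we call *bottlenecks*. Their experiments draw the capacities at random. This suggests a question: does randomness in the capacities alone keep this block small, whatever the network?

Bottleneck locations have been studied by simulation [4], and the interactions between bottlenecks are analyzed in [5]. For a general routing matrix, the best published bound on their number that we know is $\min(N,L)$. It holds for generic capacities by linear independence.

More is known for two related problems. With logarithmic utilities, the dual of NUM is a mixture likelihood problem whose support points are the links with positive price. The general bound there is Lindsay's, namely $N$ [6]. Polyanskiy and Wu [7] improve it to $O(\log N)$ for certain one-dimensional exponential families. They count zeros of analytic functions, a tool that is unavailable for a routing matrix. The dual is also a log-optimal portfolio problem. For independent lognormal assets with uniformly distributed means, Laureti, Medo and Zhang [8] obtain a square-root portfolio size by an approximate calculation. Neither result covers arbitrary overlaps between routes.

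### A. Our Contribution

Suppose that $-xU_i''(x)/U_i'(x)\ge\theta$ for all utilities, where $0<\theta\le1$. Suppose also that the capacities $c_l\in(0,\bar c_l]$ are independent, with densities at most $\phi/\bar c_l$. Theorem 1 implies that, for every routing matrix,

$$\sum_{l=1}^L \bar c_l\,\mathbb P(l\text{ is saturated})^2\le \frac{750\,\phi}{\theta}\,\ln\frac{2NL\phi}{\theta}\;\mathbb E\sum_{i=1}^N x_i ,$$

where $x$ is the optimal rate vector. The coefficient does not depend on the topology, the source weights or the nominal capacities $\bar c_l$. Both bounds in the abstract follow from that theorem. Theorem 2 shows that they are attained up to a constant factor when $\theta=1$. Proposition 1 shows that the assumption $\theta>0$ cannot be dropped.

This is a smoothed analysis in the sense of Spielman and Teng [9], using the bounded-density model of Beier and Vöcking [10]. Testing a constraint against the optimum computed without it is a standard device [11]. The sensitivity matrix in Lemma 1 is the one used in [3]. Sensitivity alone leaves a dependence on the range of the prices, which is unbounded for arbitrary weights. Lemmas 2–4 remove this dependence.

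### B. Notation

The routing matrix is $R\in\{0,1\}^{L\times N}$, with rows $R_l$. The route $r_i=\{l:R_{li}=1\}$ of source $i$ is nonempty and has $h_i$ links. The rows indexed by a set $\alpha$ form $R_\alpha$. We write $\mathbb E_l$ for expectation over $c_l$ with the other capacities fixed.

We use the following Chernoff bound: a sum of independent Bernoulli variables with mean at least $\mu$ is less than $\mu/2$ with probability at most $e^{-\mu/8}$.

### C. Organization of paper

Section II gives the model and studies the effect of changing one capacity. Section III proves the main inequality. Section IV derives the bottleneck counts and the cost of a local Newton step. Section V contains the lower bounds, and Section VI concludes.

## II. NUM with Perturbed Capacities

We consider

$$\max_{x\ge0}\ U(x):=\sum_{i=1}^N U_i(x_i)\quad\text{s.t.}\quad Rx\le c. \tag{1}$$

**Assumption 1:** There is $\theta\in(0,1]$ such that each $U_i$ is twice continuously differentiable on $(0,\infty)$, with $U_i'(t)>0$ and $-tU_i''(t)\ge\theta U_i'(t)$. The value $U_i(0)$ is defined as a limit.

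This covers $w_i\ln x_i$ with $\theta=1$, for arbitrary weights $w_i>0$. It covers the fair utilities $w_ix_i^{1-a}/(1-a)$ of [2], for $a>0$, with $\theta=\min(a,1)$. It is also preserved by adding the barrier term $\mu\ln x_i$ used in [3].

**Assumption 2:** The capacities are independent, and $c_l$ has a density on $(0,\bar c_l]$ bounded by $\phi/\bar c_l$. The routes and utilities are fixed.

Necessarily $\phi\ge1$. Let $F_l:\mathbb R\to[0,1]$ be the distribution function of $c_l$, and set

$$\ell=\ln(2NL\phi/\theta).$$

By Assumption 1, $t^\theta U_i'(t)$ is nonincreasing. Hence $U_i'$ is a decreasing bijection of $(0,\infty)$, and we denote its inverse by $g_i$. Problem (1) has a unique solution $x$, which is positive. There are link prices $\lambda$ with

$$q_i:=U_i'(x_i)=\sum_{l\in r_i}\lambda_l,\qquad 0\le\lambda\perp c-Rx\ge0. \tag{2}$$

In particular, every route contains a saturated link.

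Let $\alpha$ be the set of saturated links, let $B=|\alpha|$, and let $T=\sum_ix_i$ be the throughput. We divide the rate of each source among its links in proportion to their prices:

$$\rho_l=\sum_iR_{li}\,x_i\frac{\lambda_l}{q_i},\qquad\text{so that}\qquad\sum_l\rho_l=T. \tag{3}$$

**Lemma 1:** Suppose Assumption 1 holds. Fix all capacities except $c_l$. For $c_l=a>0$, let $V(a)$ be the optimal value and let $\lambda_l(a)$ be any optimal price of link $l$.

(i) There is $z_l\in[0,\infty]$, depending only on the other capacities, such that the optimal load is $R_lx=\min(a,z_l)$. Moreover, $\lambda_l(a)>0$ for $a<z_l$.

(ii) $V$ is concave and nondecreasing, and $\lambda_l(a)$ is a supergradient of $V$ at $a$. Hence $\lambda_l(\cdot)$ is nonincreasing.

(iii) For Lebesgue-almost every capacity vector, $R_\alpha$ has full row rank and $\lambda_\alpha>0$. At such a vector the prices are unique, and

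$$-\frac{\partial\ln\lambda_l}{\partial c_l}\ge\frac{\theta}{\rho_l}\qquad\text{for }l\in\alpha. \tag{4}$$

*Proof:* If some route equals $\{l\}$, then $\lambda_l>0$ by (2), and we take $z_l=\infty$. Otherwise let $z_l$ be the load on $l$ at the optimum of (1) with constraint $l$ deleted. For $a\ge z_l$ that point also solves (1). For $a<z_l$, a zero price would make the solution of (1) optimal for the relaxed problem, contradicting uniqueness. This proves (i). Part (ii) is the usual interpretation of multipliers in concave programming.

A linear dependence among saturated rows places $c$ in one of finitely many hyperplanes. By (i), a saturated link can have zero price only if $c_l=z_l$. Both exceptions are null sets.

Outside these sets, apply the implicit function theorem to $R_\alpha g(R_\alpha^T\lambda_\alpha)=c_\alpha$, where $g$ acts componentwise. The Jacobian is $-M$, with

$$M=R_\alpha DR_\alpha^T\succ0,\qquad D=\operatorname{diag}\big(-1/U_i''(x_i)\big).$$

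The local solution satisfies (2) for nearby capacities, with the same saturated set. Therefore

$$-\partial\lambda_l/\partial c_l=(M^{-1})_{ll}\ge 1/M_{ll}.$$

Assumption 1 gives $D_{ii}\le x_i/(\theta q_i)$, so $M_{ll}\le\rho_l/(\theta\lambda_l)$. This proves (4). ■

By (i), the probability that $l$ is saturated, given the other capacities, is

$$\pi_l=F_l(z_l),$$

with $F_l(\infty)=1$.

## III. Saturation and Throughput

We follow the price of a link as its capacity increases. If the price falls by at most a polynomial factor, (4) forces $\rho_l$ to be large, and (3) charges the link to the throughput. If the price falls further, the link carries low-priced traffic on top of much more valuable traffic. That valuable traffic alone had a fair chance of filling the link. Lemma 3 shows that a route is unlikely to contain many such links.

Assumptions 1 and 2 hold throughout this section. Both are invariant under a change of the unit of rate, as is the inequality to be proved. We choose the unit so that

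$$\max_i\min_{l\in r_i}\bar c_l=1.$$

Then every feasible rate is at most $1$.

A route attaining this maximum has $\bar c_l\ge1$ on all its links, and one of those links is saturated. Hence $T$ is at least the smallest capacity on that route, and $\mathbb P(T\le t)\le\phi Lt$. It follows that

$$\mathbb ET\ge\frac1{2\phi L}. \tag{5}$$

Define

$$\delta=\frac1{2\phi L^2},\qquad K=\frac{2N^2}{\theta\delta^2},\qquad K'=\frac{NK^2}{\delta}.$$

Then $L\delta\le\mathbb ET$. Also $K'=128N^5L^{10}\phi^5/\theta^2$, so $\ln K'\le10\ell$.

For a rate vector $y$ and $s>0$, define the truncation $y^{[s]}$ by

$$y_i^{[s]}=\min\big(y_i,g_i(s)\big).$$

It retains the part of each rate whose marginal utility is at least $s$. It is continuous and nonincreasing in $s$, and tends to zero as $s\to\infty$. The next lemma says that relaxing cheap constraints barely changes this part.

**Lemma 2:** Let $(x,\lambda)$ satisfy (2) for some $c\le\bar c$, and let $S$ be a set of links. Suppose $y\in(0,1]^N$ satisfies the constraints outside $S$, and $U(y)\ge U(x)$. If $s>0$ and $s\ge K\sum_{l\in S}\lambda_l$, then

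$$\|x^{[s]}-y^{[s]}\|_1\le\delta.$$

*Proof:* Put $e_i=U_i(x_i)+q_i(y_i-x_i)-U_i(y_i)$. By (2) and the hypotheses on $y$,

$$\sum_ie_i\le q^T(y-x)=\lambda^T(Ry-c)\le N\sum_{l\in S}\lambda_l\le Ns/K.$$

Let $I_i$ be the interval between $x_i$ and $y_i$. Taylor's formula gives

$$e_i=\int_{I_i}|y_i-t|\,|U_i''(t)|\,dt.$$

The subinterval $I_i\cap(0,g_i(s)]$ has length $\Delta_i=|x_i^{[s]}-y_i^{[s]}|$. On it we have $t\le1$ and $U_i'(t)\ge s$, so $|U_i''(t)|\ge\theta s$. Thus $e_i\ge\theta s\Delta_i^2/2$, and

$$\|\Delta\|_1^2\le N\|\Delta\|_2^2\le\frac{2N^2}{\theta K}=\delta^2.\qquad■$$

At the random optimum $x$, define

$$A_i=\sum_{l\in r_i}F_l\big(R_lx^{[Kq_i]}-2\delta\big),\qquad \kappa_l=\sum_iR_{li}\,x_i\,F_l\big(R_lx^{[Kq_i]}-2\delta\big).$$

Thus $A_i$ measures the risk that route $i$ is blocked by traffic much more valuable than its own marginal traffic. Note that $\sum_l\kappa_l=\sum_ix_iA_i$.

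**Lemma 3:** For every source $i$ and every $t>0$, we have $\mathbb P(A_i>t)\le e^{-t}$. Consequently,

$$\mathbb E\sum_l\kappa_l\le(\ell+1)\,\mathbb ET. \tag{6}$$

*Proof:* Condition on the capacities outside $r_i$. Let $y$ maximize $U$ over $[0,1]^N$ subject only to the constraints outside $r_i$. This vector is positive and does not depend on the capacities in $r_i$. Also $U(y)\ge U(x)$, since $x$ is feasible for the same problem.

Apply Lemma 2 with $S=r_i$ and $s=Kq_i$. For all $l\in r_i$,

$$R_lx^{[Kq_i]}-2\delta\ \le\ R_ly^{[Kq_i]}-\delta\ \le\ R_lx^{[Kq_i]}\ \le\ c_l. \tag{7}$$

The function

$$G(s)=\sum_{l\in r_i}F_l(R_ly^{[s]}-\delta)$$

is fixed by the conditioning. It is continuous and nonincreasing, and vanishes for large $s$. By (7), $A_i\le G(Kq_i)$. If $G\le t$ everywhere, the event $A_i>t$ is empty. Otherwise choose $s_0$ with $G(s_0)=t$.

If $A_i>t$, then $Kq_i<s_0$. By (7), this implies $c_l\ge R_ly^{[s_0]}-\delta$ for every $l\in r_i$. By independence, the probability of these inequalities is

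$$\prod_{l\in r_i}\Big(1-F_l(R_ly^{[s_0]}-\delta)\Big)\le e^{-G(s_0)}=e^{-t}.$$

Finally, since $x_i\le1$,

$$\mathbb E\sum_ix_iA_i\le\ell\,\mathbb ET+\sum_i\mathbb E(A_i-\ell)_+\le\ell\,\mathbb ET+Ne^{-\ell}.$$

The last term is at most $\mathbb ET$ by (5). ■

We now treat the two ways in which a price can fall.

**Lemma 4:** For every link $l$, almost surely,

$$\frac{\bar c_l\pi_l^2}{\phi}\le15\delta+\frac{250\,\ell}{\theta}\,\mathbb E_l\rho_l+188\,\mathbb E_l\kappa_l. \tag{8}$$

*Proof:* Fix the other capacities. By Fubini's theorem, we may assume that the conclusions of Lemma 1(iii) hold for almost every $c_l$.

Put $w=\bar c_l\pi_l/(5\phi)$. If $w<3\delta$, the left side of (8) is less than $15\delta$. Assume therefore that $w\ge3\delta$.

Choose $a_1,\dots,a_4$ with $F_l(a_j)=j\pi_l/5$. These points lie in $(0,\bar c_l)$ and are smaller than $z_l$, so all $\lambda_l(a_j)$ are positive. The density bound gives

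$$a_{j+1}-a_j\ge w\ge3\delta.$$

*Case 1: $\lambda_l(a_2)\le K'\lambda_l(a_3)$.* Since $\ln\lambda_l$ is monotone, (4) gives

$$\int_{a_2}^{a_3}\frac{da}{\rho_l}\le\frac1\theta\ln\frac{\lambda_l(a_2)}{\lambda_l(a_3)}\le\frac{10\ell}{\theta}.$$

Let $f$ be the density of $c_l$. By the Cauchy–Schwarz inequality,

$$\Big(\frac{\pi_l}5\Big)^2\le\int_{a_2}^{a_3}f\rho_l\,da\int_{a_2}^{a_3}\frac f{\rho_l}\,da\le\mathbb E_l\rho_l\cdot\frac{\phi}{\bar c_l}\cdot\frac{10\ell}{\theta}.$$

This implies (8).

*Case 2: $\lambda_l(a_2)>K'\lambda_l(a_3)$.* Put $s_1=K\lambda_l(a_3)$ and $s_2=Ks_1$. The definition of $K'$ gives

$$Ns_2<\delta\,\lambda_l(a_2). \tag{9}$$

Let $x$ be the optimum for any $c_l\in[a_4,\bar c_l]$. We bound $\kappa_l$ from below at $x$.

First we claim that

$$R_lx^{[s_2]}\ge a_2-\delta. \tag{10}$$

Otherwise $x^{[s_2]}$ is feasible when link $l$ has capacity $a_2-\delta$. Truncation removes at most one unit of rate from each source, at marginal utility at most $s_2$. Lemma 1(ii) would then give

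$$\delta\,\lambda_l(a_2)\le V(a_2)-V(a_2-\delta)\le U(x)-U(x^{[s_2]})\le Ns_2,$$

contradicting (9).

Next apply Lemma 2 to the optimum at capacity $a_3$, with $S=\{l\}$, $y=x$ and $s=s_1$. It yields $R_lx^{[s_1]}\le a_3+\delta$. On the other hand, $R_lx\ge a_4$ by Lemma 1(i). Truncation at $s_1$ affects only sources with $q_i<s_1$. Hence

$$\sum_{i:\,q_i<s_1}R_{li}x_i\ge a_4-a_3-\delta\ge\frac{2w}3.$$

Each of these sources has $Kq_i<s_2$, so (10) gives

$$R_lx^{[Kq_i]}-2\delta\ge a_2-3\delta\ge a_1.$$

Therefore $\kappa_l\ge(2w/3)(\pi_l/5)$ whenever $c_l\ge a_4$. That event has probability $1-4\pi_l/5\ge1/5$. It follows that

$$\mathbb E_l\kappa_l\ge\frac{2\bar c_l\pi_l^2}{375\,\phi},$$

which again implies (8). ■

**Theorem 1:** Suppose Assumptions 1 and 2 hold, and put $\Gamma=750\,\phi\ell/\theta$. Then, for every routing matrix,

$$\sum_{l=1}^L\bar c_l\,\mathbb E\pi_l^2\le\Gamma\,\mathbb ET. \tag{11}$$

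*Proof:* Sum (8) over the links and take expectations. By (3), (6) and $L\delta\le\mathbb ET$, the left side of (11) is at most

$$\phi\big(15+250\ell/\theta+188(\ell+1)\big)\,\mathbb ET.$$

Since $\ell\ge\ln2$ and $\theta\le1$, this is at most $\Gamma\,\mathbb ET$. ■

The inequality in Section I-A follows because $\mathbb P(l\text{ is saturated})^2=(\mathbb E\pi_l)^2\le\mathbb E\pi_l^2$.

## IV. Size of the Newton System

### A. Number of bottlenecks

Let $b_i$ be the number of saturated links on route $i$. The traffic-weighted mean numbers of bottlenecks and of hops are

$$\bar b=\frac{\mathbb E\sum_ix_ib_i}{\mathbb ET},\qquad\bar h=\frac{\mathbb E\sum_ix_ih_i}{\mathbb ET}.$$

**Corollary 1:** Suppose Assumptions 1 and 2 hold.

(i) If all $\bar c_l$ are equal and every route has at least $h$ links, then $\mathbb EB\le L\sqrt{\Gamma/h}$.

(ii) If $c_l\ge\bar c_l/2$ almost surely for every $l$, then $\bar b\le\sqrt{2\Gamma\bar h}$. Here the $\bar c_l$ and the route lengths are arbitrary.

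(iii) If, in (i), each $c_l$ is uniform on $(0,\bar c_l]$ and we take $\phi=1$, then $\mathbb EB\le113\,L\ell/(h\sqrt\theta)$.

*Proof:* For (i) and (iii), rescale so that $\bar c_l=1$. Theorem 1 gives

$$(\mathbb EB)^2\le L\sum_l\mathbb E\pi_l^2\le L\Gamma\,\mathbb ET. \tag{12}$$

Adding all capacity constraints gives $T\le L/h$, which proves (i).

For (ii), note that $\sum_ix_ib_i=\sum_{l\in\alpha}c_l$ and $\sum_ix_ih_i=\sum_lR_lx$. If $\pi_l>0$, then $z_l>\bar c_l/2$, so $R_lx\ge\bar c_l/2$ by Lemma 1(i). The Cauchy–Schwarz inequality now gives

$$(\bar b\,\mathbb ET)^2\le\Big(\mathbb E\sum_l\bar c_l\pi_l\Big)^2\le\Gamma\,\mathbb ET\cdot\mathbb E\sum_{l:\,\pi_l>0}\bar c_l\le2\Gamma\bar h\,(\mathbb ET)^2.$$

For (iii), by (12) it suffices to show that $\mathbb ET\le17L\ell/h^2$. Put $t=16\ell/h$. If $t\ge1$, this follows from $T\le L/h$.

Otherwise let $S=\{l:c_l\le t\}$. By the Chernoff bound, every route has at least $8\ell$ links in $S$, except with probability at most $Ne^{-2\ell}$. Outside this exceptional event, $8\ell T\le\sum_{l\in S}c_l$. The last sum has mean $Lt^2/2$. Using $h\le L$, we obtain

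$$\mathbb ET\le\frac{Lt^2}{16\ell}+Ne^{-2\ell}\,\frac Lh\le\frac{17L\ell}{h^2}.\qquad■$$

Part (iii) covers the capacity law and the utilities in the experiments of [3]. With these data, any routing in which every route uses a fixed fraction of the links has $O(\log(NL))$ bottlenecks in expectation. Our constants are not optimized, and the bound is not informative at the size $N=L=100$ tested there.

### B. Cost of a local Newton step

Let $x(\lambda)=g(R^T\lambda)$, and consider the equation

$$\min\big(\lambda,\ c-Rx(\lambda)\big)=0$$

from [3]. By Lemma 1(iii), it is almost surely continuously differentiable near its solution. Let $\gamma$ be the complement of $\alpha$, and evaluate $D$ at $x(\lambda)$. In this neighborhood the Newton step $d$ is given by

$$d_\gamma=-\lambda_\gamma,\qquad R_\alpha DR_\alpha^T\,d_\alpha=R_\alpha x(\lambda)-c_\alpha+R_\alpha DR_\gamma^T\lambda_\gamma. \tag{13}$$

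The Fischer–Burmeister formulation in [3] has the same Jacobian at the solution, up to sign.

Since $B\le N$ almost surely, forming and solving (13) takes $O(NL+B^2N)$ arithmetic operations, given the source rates and sensitivities. Corollary 1(i) and Markov's inequality give the following.

**Corollary 2:** In the setting of Corollary 1(i), suppose $h\ge\eta L$. Fix $\eta,\theta,\phi$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, each step (13) costs $O(NL\log(2NL))$ operations.

In this setting a subgradient iteration already processes $\Theta(NL)$ nonzero entries of $R$. A local Newton step is therefore more expensive by at most a logarithmic factor.

## V. Lower Bounds

Some noise is necessary. In any network without unused links, choose $\lambda>0$ and set $c=Rx(\lambda)$. Then (2) holds and every link is saturated. We now examine the order of the bounds and the role of curvature.

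### A. Sharpness for logarithmic utilities

**Theorem 2:** Let $n\ge2$ and $m\ge n^2$ be integers, and let $\varepsilon\in(0,1]$ satisfy $\varepsilon n\ge1024\ln m$. There is a network with $L=2n$ links and $N=m(n+1)$ sources, with $U_i(x_i)=\ln x_i$ and $h_i\ge n$ for all $i$, that has the following property. If the capacities are independent, with the first $n$ uniform on $[1,1+\varepsilon]$ and the rest uniform on $[5,5+\varepsilon]$, then

$$\mathbb P\Big(B\ge\frac1{128}\sqrt{\frac{n\ln m}{\varepsilon}}\Big)\ge\frac34.$$

*Proof:* Call the first $n$ links narrow and the others wide. Put

$$t=\sqrt{\frac{\ln m}{\varepsilon n}}\le\frac1{32},\qquad p=16\varepsilon t\le\frac12.$$

There are $mn$ *full* sources, each of which uses every link. There are also $m$ *partial* sources. Each uses every wide link, and uses each narrow link independently with probability $p$.

Let $S$ be the set of narrow links with $c_l\le1+\varepsilon t$. Consider three events, over both routes and capacities.

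(a) $|S|\le8nt$. By Markov's inequality, this fails with probability at most $1/8$.

(b) Every partial route contains at least $8\ln m$ links of $S$. Each of these counts is binomial with mean $npt=16\ln m$. Hence this fails with probability at most $1/m$.

(c) No set of at most $\ln m/(8p)$ narrow links meets every partial route. Since $1-p\ge e^{-2p}$, a given partial route misses such a set with probability at least $m^{-1/4}$. Hence this fails with probability at most $2^n\exp(-m^{3/4})\le2^n\exp(-n^{3/2})$.

The hypotheses force $n>1000$, so all three events hold with probability at least $3/4$. Fix routes for which this is true with probability at least $3/4$ over the capacities, and assume (a)–(c).

Let $X$ and $Y$ be the total optimal rates of the full and partial sources. By uniqueness, the full sources have equal rates. Optimality gives $\sum_iy_i/x_i\le N$ for every feasible $y$. Take $y_i=1/(mn)$ for the full sources and $y_i=0$ for the others. This yields $mn/X\le m(n+1)$, and so

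$$X\ge1-1/n\ge1-\varepsilon t.$$

Adding the constraints in $S$ gives

$$8Y\ln m\le|S|\,(1+\varepsilon t-X)\le16\varepsilon nt^2=16\ln m.$$

Thus $Y\le2$. Since also $X\le2$, no wide link is saturated. The saturated narrow links must therefore meet every partial route. By (c),

$$B>\frac{\ln m}{8p}=\frac1{128}\sqrt{\frac{n\ln m}{\varepsilon}}.\qquad■$$

These networks satisfy Assumptions 1 and 2 with $\theta=1$ and $\phi=6/\varepsilon$, so $\Gamma=\Theta(\varepsilon^{-1}\ln m)$. Taking all $\bar c_l=6$ and $h=n$ shows that Corollary 1(i) is attained up to a constant factor. Since $T\le6$ always, (12) shows the same for Theorem 1.

For Corollary 1(ii), take $\bar c_l$ to be the right endpoint of the range of $c_l$. Then $\bar b\ge\mathbb EB/6$ and $\bar h\le2n$, so that bound is also attained up to a constant factor.

### B. Failure for linear utilities

**Proposition 1:** For $L$ ranging over powers of two, there are networks with $N=2(L-1)$ sources and routes of length $L/2$ that have the following property. Let $U_i(x_i)=x_i$, and let the capacities be independent and uniform on $[1,2]$. With probability tending to one, every optimal solution saturates $\Omega\big((L/\ln L)^{2/3}\big)$ links.

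*Proof:* Let $H_1,\dots,H_{L-1}$ be the nonconstant columns of the Sylvester–Hadamard matrix. Take the vectors $(\mathbf 1\pm H_j)/2$ as routes. The dual linear program minimizes $c^T\lambda$ subject to $R^T\lambda\ge\mathbf 1$ and $\lambda\ge0$.

Write $\lambda=s\sigma$, where $\sigma$ is a probability vector, and put $\mu(\sigma)=\max_j|H_j^T\sigma|$. Dual feasibility means $s(1-\mu(\sigma))\ge2$. For $\mu(\sigma)<1$, the best value in direction $\sigma$ is

$$\frac{2c^T\sigma}{1-\mu(\sigma)}\ge2\big(1+\mu(\sigma)\big). \tag{14}$$

Let $t=(\ln L/L)^{1/3}$ and $S=\{l:c_l\le1+t\}$. Each $H_j^T\mathbf 1_S$ has mean zero and variance at most $Lt$. By Bernstein's inequality and a union bound, with probability tending to one,

$$|S|\ge Lt/2,\qquad\max_j|H_j^T\mathbf 1_S|=O(\sqrt{Lt\ln L}).$$

The uniform distribution on $S$ then has $\mu=O(t)$ and value $2+O(t)$. By (14), an optimal $\sigma$ also has $\mu(\sigma)=O(t)$.

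If this $\sigma$ has $k$ nonzero entries, Parseval's identity gives

$$\frac1k\le\|\sigma\|_2^2\le\frac1L+\mu(\sigma)^2=O(t^2).$$

By complementary slackness, every optimal rate vector saturates these $k$ links. ■

Here $T\le4$ and $\bar h=L/2$, so $\bar b\ge\mathbb EB/4$. Both square-root bounds therefore fail for linear utilities. In particular, they do not follow from feasibility or Pareto efficiency alone.

## VI. Conclusion

For utilities with relative risk aversion bounded away from zero, independent noise of bounded density in the capacities forces a square-root law for bottlenecks in every network. The law is uniform in the source weights. For logarithmic utilities, its dependence on route length, noise level and the logarithm of the problem size is attained up to a constant factor. When all routes use a fixed fraction of the links and the capacities share a common range, the law makes a local semismooth Newton step nearly as cheap as a subgradient step.

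We have not determined the optimal dependence on $\theta$. The results concern the size of the Newton system near the solution, and do not bound the number of iterations needed to reach that neighborhood.
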